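# Which rerouting penalties can be priced in multi-period traffic routing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-period traffic routing problem of Gamvros and Raghavan, a customer is compensated whenever its path changes. Satellite contracts charge more for a new satellite than for a new transponder. We ask which such contracts allow efficient pricing in column generation on general multi-hop networks.

We classify all time-invariant contracts that charge $R$ for a new route and a nondecreasing amount $g(h)\le R$ for retuning $h$ links of the current route. Pricing is polynomial if $g(h)=\min\{R,hg(1)\}$ and NP-hard otherwise. A hard contract with $g(1)=0$ admits no approximation unless P = NP. Every contract with $g(1)>0$ admits an approximation scheme. Assuming FPT ≠ W[1], the scheme can be made efficient exactly when the contract gives no volume discount. For the two-tier contract $g(h)=e$ ($h\ge1$, $0<e<R$), the best running-time exponent for ratio $\alpha$ is $(R-e)/((\alpha-1)e)\pm O(1)$ under the Strong Exponential Time Hypothesis.

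*Keywords:* OR in telecommunications; Routing; Column generation; Approximation schemes; Computational complexity

## 1. Introduction

A satellite operator that moves a customer's traffic must pay for the disruption. Gamvros and Raghavan (2012) describe two levels of payment. Moving to another satellite requires the customer to re-point a dish, and can cost 40% of the price of the service. Moving to another transponder on the same satellite requires only retuning, and costs less.

Their branch-and-price-and-cut procedure has one column for each *super-path*, a sequence of paths with one path per period. Its main pricing algorithm uses a single flat penalty. They also extend the method to arbitrary penalties on general graphs, but the extension may enumerate exponentially many paths. This is harmless when every route uses one satellite. It matters in multi-hop networks such as satellite constellations.

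In this paper we ask for which contracts the enumeration can be avoided. On a route with several links, a contract must specify a charge $g(h)$ for retuning $h$ links at once, in addition to the charge $R$ for a new route. We take $g$ to be nondecreasing, at most $R$, and the same in all periods. Two properties determine the answer:

- A contract is *capped linear* if $g(h)=\min\{R,hg(1)\}$ for all $h$.
- It has a *volume discount* if $g(i+j)<\min\{R,g(i)+g(j)\}$ for some $i,j\ge1$.

Table 1 gives the classification. Here $n$ is the number of periods plus the number of transponders, and $\varphi$ is any computable function. ETH and SETH denote the Exponential Time Hypothesis and its strong form.

**Table 1.** Pricing under a fixed contract.

| Contract | Algorithm | Lower bound |
|---|---|---|
| Capped linear | Exact, in polynomial time | |
| Not capped linear, $g(1)>0$, no volume discount | Ratio $1+\varepsilon$ in time $2^{O(1/\varepsilon)}n^{O(1)}$ | NP-hard; ETH excludes time $2^{o(1/\varepsilon)}n^{O(1)}$ |
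| $g(1)>0$, volume discount | Ratio $1+\varepsilon$ in time $n^{O(1/\varepsilon)}$ | NP-hard; ETH excludes time $\varphi(\varepsilon)n^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$ |
| Not capped linear, $g(1)=0$ | | No finite ratio in polynomial time unless P = NP |

For example, let $R=40$. The schedules $(10,20,30,40,40,\dots)$, $(10,40,40,\dots)$ and $(10,10,10,\dots)$ for $g(1),g(2),\dots$ belong to the first three rows, in that order.

The last of these is a *two-tier* contract, with one flat penalty for each kind of change. For two-tier contracts we determine, under SETH, the running-time exponent for every ratio up to an additive constant. In the example, ratio $1.1$ is achievable in time $O(n^{32}\log n)$, and SETH excludes time $O(n^{29-\delta})$ for every $\delta>0$.

### 1.1. Related literature

The closest work is that of Lamothe et al. (2023). They show that the pricing method of Gamvros and Raghavan can take exponential time. For a flat penalty, they replace it with one shortest-path computation per time interval. This interval decomposition also appears in the shortest mobile path problem of Faragó and Syrotiuk (2003), and it is the starting point of our algorithms.

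Hardness is known for several other measures of change. Gupta et al. (2014) study multistage matroid and matching problems with additive switching costs. Fluschnik et al. (2020) prove classical and parameterized hardness when consecutive paths must be similar. Gajjar et al. (2021) study size-dependent prices for reconfiguring shortest paths in a static graph. To our knowledge, no earlier work characterizes the tractable penalties or gives approximation schemes with matching lower bounds for this pricing problem.

We use several established techniques. Cutting the horizon is a form of shifting (Hochbaum and Maass, 1985), and the efficient scheme uses color-coding (Alon et al., 1995). The two-tier lower bound combines three ideas:

- the encoding of set cover as a minimum-label path (see Hassin et al., 2007);
- the variable splitting of Pătraşcu and Williams (2010);
- a version of the gap construction of Lin (2019), which followed Karthik et al. (2019).

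Section 2 defines the problem. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 concluding remarks. The Appendix treats penalties that depend on the number of arcs changed.

## 2. Problem formulation

Let $G=(V,A)$ be a directed graph with an origin $o$, a destination $d$ and no isolated nodes. Cycles and parallel arcs are allowed. We call the arcs *links*. Each link carries its own nonempty set of *transponders*. There are $M$ transponders in total and $T$ periods, and $n=T+M$.

Using transponder $i$ in period $t$ costs $c_t(i)$. This is a nonnegative rational, or $\infty$ if the transponder is unavailable. In column generation, $c_t(i)$ is the customer's demand multiplied by the sum of the unit cost and the capacity dual.

A *route* is a simple $o$–$d$ path in $G$. A *path* is a route with one transponder chosen on each link. A *super-path* $p$ consists of one path for each period, and $C(p)$ denotes its total transponder cost.

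A *contract* consists of a rational $R>0$ and a nondecreasing rational function $g$ on $\{0,1,\dots\}$ with $g(0)=0$ and $g\le R$. We assume that $g(h)$ is computable in time polynomial in $h$, and we write $e=g(1)$.

*Boundary* $t$ separates periods $t$ and $t+1$. If the routes on its two sides differ, its penalty is $R$. If they coincide and $h$ links change transponder, we say that these links are *retuned*, and the penalty is $g(h)$. Let $\Pi(p)$ be the sum of the penalties. Up to the constant dual of the path selection constraint, the pricing problem is

$$\mathrm{OPT}=\min_p\;C(p)+\Pi(p). \tag{1}$$

The flat penalty is the case $e=R$. The two-tier contract has $g(h)=e$ for all $h\ge1$, with $0<e<R$.

The contract is fixed throughout, and hidden constants may depend on it. Our upper bounds count an addition or comparison of costs as one step. An algorithm has *ratio* $\alpha$ if it returns a super-path of cost at most $\alpha\,\mathrm{OPT}$. An approximation scheme achieves ratio $1+\varepsilon$ for every $\varepsilon\in(0,1]$. It is *efficient* if it runs in time $\varphi(\varepsilon)n^{O(1)}$.

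## 3. Solution approach

### 3.1. Overview

Call a boundary a *change* if the paths on its two sides differ. A change is *light* if its penalty is less than $R$. A *block* on $[s,t]$ is a sequence of paths for periods $s,\dots,t$ that all have the same route. Its cost includes its internal penalties.

Let $\mathcal B$ be a family of blocks that contains all one-period blocks. Let $b(s,t)$ be the least cost of a block of $\mathcal B$ on $[s,t]$. We join blocks by the recursion

$$L(0)=-R,\qquad L(t)=\min_{1\le s\le t}\{L(s-1)+R+b(s,t)\}. \tag{2}$$

To see what (2) computes, cut a super-path $p$ into blocks of $\mathcal B$. Charge $R$ at each cut and the true penalty at every other boundary. Let $\Pi_{\mathcal B}(p)$ be the least total charge over all ways of cutting. Then

$$L(T)=\min_p\;C(p)+\Pi_{\mathcal B}(p).$$

Since no penalty exceeds $R$, we have $\Pi_{\mathcal B}\ge\Pi$.

**Proposition 1.** *Let $e>0$, and suppose that $\mathcal B$ contains every block that has at most $k$ changes, all of them light. Then every super-path $p$ satisfies*

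$$\Pi_{\mathcal B}(p)\le\alpha_k\Pi(p),\qquad\text{where }\alpha_k=1+\frac{R-e}{(k+1)e}.$$

*Consequently, recursion (2) has ratio $\alpha_k$.*

**Proof.** Cut $p$ at every boundary with penalty $R$, which adds nothing to the charge. Also cut at every $(k+1)$-th light change. The resulting pieces belong to $\mathcal B$. Each light change has penalty at least $e$. Hence there are at most $\Pi(p)/((k+1)e)$ cuts of the second kind, and each adds at most $R-e$. □

### 3.2. Pricing under capped linear contracts

When retunings are charged separately, the links of a block do not interact.

**Theorem 1.** *Under a capped linear contract, (1) can be solved in time $O(T^2M\log M)$.*

**Proof.** Use (2) with all blocks allowed, but charge $e$ for each retuning inside a block. This never undercharges, because $g(h)\le he$. If a super-path is cut at all its boundaries of penalty $R$, every remaining boundary has $g(h)=he$, so the charge is exact. The recursion therefore solves (1).

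To compute the block values, fix $s$. Let $W_t(i)$ be the least cost of operating the link of transponder $i$ during $[s,t]$ and ending on $i$. Then $W_s(i)=c_s(i)$ and

$$W_t(i)=c_t(i)+\min\Big\{W_{t-1}(i),\;e+\min_jW_{t-1}(j)\Big\},$$

where $j$ ranges over the transponders of the same link. Give each link the length $\min_iW_t(i)$. The best block on $[s,t]$ is then a shortest route. Each interval takes time $O(M\log M)$. □

### 3.3. Pricing under arbitrary contracts with $e>0$

Under other contracts, links interact when they are retuned at the same boundary. We record these interactions with colors.

Suppose that some boundaries inside $[s,t]$ have been given colors from $\{1,\dots,K\}$. The *profile* of a block is the vector $z$ in which $z_\gamma$ counts the retunings at boundaries of color $\gamma$. Let $Z$ be a finite set of nonnegative integer vectors that is closed under decreasing coordinates.

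**Proposition 2.** *Consider the blocks on $[s,t]$ that retune only at colored boundaries and have a profile $z\in Z$. One that minimizes transponder cost plus $\sum_\gamma g(z_\gamma)$ can be found in time polynomial in $n$, $K$ and $|Z|$.*

**Proof.** For a link $a$, let $F_a(z)$ be the least cost of a transponder sequence on $a$ that retunes only at colored boundaries and has profile $z$. A dynamic program with states (period, transponder, profile so far) computes these values.

Form a graph on $V\times Z$. For each link $a=(u,v)$, join $(u,z)$ to $(v,z+z')$ by an arc of length $F_a(z')$ whenever $z+z'\in Z$. Compute distances from $(o,0)$, and select the node $(d,z)$ that minimizes distance plus $\sum_\gamma g(z_\gamma)$.

Every admissible block gives a path in this graph with the same value. Conversely, a path in this graph gives an $o$–$d$ walk in $G$, with a transponder sequence for each traversal of a link. Deleting the cycles of the walk increases neither the cost nor any coordinate of the profile. Since $g$ is nondecreasing, we obtain an admissible block of no greater value. □

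**Theorem 2.** *Under any contract with $e>0$, ratio $1+\varepsilon$ is achievable in time $n^{O(1/\varepsilon)}$. Under a two-tier contract, for each fixed $k\ge0$, ratio $\alpha_k$ is achievable in time $O(n^{k+3}\log n)$.*

**Proof.** Let $\mathcal B$ consist of the blocks with at most $k$ changes. To compute $b(s,t)$, enumerate the sets $S$ of at most $k$ boundaries inside $[s,t]$. Give the members of $S$ distinct colors, and apply Proposition 2 with $Z=\{0,\dots,|V|\}^k$. Here $\sum_\gamma g(z_\gamma)$ is the true penalty. Taking $k=\lceil R/(e\varepsilon)\rceil$ in Proposition 1 proves the first claim.

Under a two-tier contract, profiles are unnecessary. Charge $e|S|$, and let each link use its cheapest transponder on each of the intervals into which $S$ divides $[s,t]$. Prefix sums of the finite costs, together with prefix counts of the infinite ones, give all link lengths in time $O(M)$. One shortest-path computation then gives the route. Minimizing over $S$ yields $b(s,t)$, and there are $O(T^{k+2})$ triples $(s,t,S)$. □

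### 3.4. Pricing without volume discounts

Theorem 2 enumerates the times of the changes. Without a volume discount, it suffices to give these times different colors. The reason is that treating separate changes as simultaneous cannot make them appear cheaper, as long as the charge stays below $R$.

**Theorem 3.** *If $e>0$ and the contract has no volume discount, ratio $1+\varepsilon$ is achievable deterministically in time $2^{O(1/\varepsilon)}n^{O(1)}$.*

**Proof.** By induction on $r$, the absence of a discount gives

$$g(h_1+\dots+h_r)\ge\min\{R,\;g(h_1)+\dots+g(h_r)\}. \tag{3}$$

In particular $g(h)\ge\min\{R,he\}$, so a light change retunes fewer than $R/e$ links.

Put $k=\lceil R/(e\varepsilon)\rceil$ and $K=k\lceil R/e\rceil$. Let $\mathcal B$ consist of the blocks that have only light changes and at most $K$ retunings in total. Proposition 1 applies, so it remains to compute $b(s,t)$. Define

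$$Z=\Big\{z\in\mathbb Z_{\ge0}^K:\ \sum_\gamma z_\gamma\le K,\ \ g(z_\gamma)<R\text{ for all }\gamma\Big\}.$$

Then $|Z|\le\binom{2K}{K}\le4^K$.

In time $2^{O(K)}T^{O(1)}$, one can list $K$-colorings of the boundaries such that every set of at most $K$ boundaries receives distinct colors in one of them (Alon et al., 1995). Apply Proposition 2 to each coloring and keep the best result.

Under any coloring, a block with profile $z\in Z$ belongs to $\mathcal B$. Since $g(z_\gamma)<R$, inequality (3) shows that its penalties at boundaries of color $\gamma$ sum to at most $g(z_\gamma)$. The value we compute is therefore at least the true cost of the returned block, which is at least $b(s,t)$.

An optimal block of $\mathcal B$ has at most $K$ changes, so some coloring gives them distinct colors. Under that coloring its profile lies in $Z$ and its value equals its true cost. Hence the returned block costs exactly $b(s,t)$. □

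### 3.5. The master problem

The approximation affects only the penalties. It therefore carries over to the linear relaxation of the super-path formulation without violating capacities.

**Corollary 1.** *Suppose that every customer's penalties are a positive multiple of a fixed contract with $e>0$, and that the linear relaxation is feasible. Polynomially many calls to the scheme of Theorem 2, or of Theorem 3 when it applies, give a feasible fractional solution within a factor $1+\varepsilon$ of the optimum of the relaxation.*

**Proof.** Replace $\Pi$ by $\Pi_{\mathcal B}$ in the objective, leaving the columns and constraints unchanged. The family $\mathcal B$ does not depend on the costs, so (2) is an exact separation algorithm for the dual of this program. The ellipsoid method then finds an optimal primal solution (Grötschel et al., 1988). The claim follows from $\Pi\le\Pi_{\mathcal B}\le(1+\varepsilon)\Pi$. □

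With one customer and ample capacity, the relaxation has the same value as (1). The lower bounds below therefore apply to it as well.

## 4. Complexity results

All instances in this section are acyclic series-parallel networks with two transponders per link and costs in $\{0,\infty\}$. The network is a series of *stages*. Each stage consists of parallel *branches*, and each branch is a directed path. A route selects one branch in every stage.

Every link is a *$t$-link* for some boundary $t$. Its first transponder is available only in periods up to $t$, and its second only in later periods. Available transponders cost zero. Thus a $t$-link that stays on the route is retuned at boundary $t$ and nowhere else.

### 4.1. Discounts and surcharges

Fix $i,j\ge1$. Partition the boundaries into $m$ intervals, called *zones*, and assign two distinct stages to each zone. Every branch of these two stages names one boundary $t$ of the zone. A branch of the first stage contains $i$ $t$-links for the boundary it names, and a branch of the second contains $j$. There are no other $t$-links with $t$ in that zone. A route *agrees* in the zone if its two branches name the same boundary.

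**Proposition 3.** *Consider an instance of this form.*

*(a) Suppose that $g(i+j)<\min\{R,g(i)+g(j)\}$. Put $\beta=g(i+j)$, and call a route good if it agrees in every zone.*

*(b) Suppose that $g(i+j)>g(i)+g(j)$. Put $\beta=g(i)+g(j)$, and call a route good if it agrees in no zone.*

*In either case there is an $\eta>0$, depending only on the contract, $i$ and $j$, such that $\mathrm{OPT}=m\beta$ if a good route exists and $\mathrm{OPT}\ge m\beta+\eta$ otherwise.*

**Proof.** Consider a super-path of finite cost and one zone. If the route changes at a boundary of the zone, the zone costs at least $R$. Otherwise it costs $g(i+j)$ if the route agrees there, and $g(i)+g(j)$ if it does not.

In both cases $\beta$ is strictly smaller than the other two of these three numbers. Let $\eta$ be the smaller difference. Every zone costs at least $\beta$, so a total below $m\beta+\eta$ forces a single good route throughout the horizon. Conversely, keeping a good route costs $m\beta$. □

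When $\beta>0$, an algorithm with ratio $1+\eta/(2m\beta)$ distinguishes the two outcomes.

**Theorem 4.** *Under every contract that is not capped linear, (1) is NP-hard. For such a contract, the following also hold.*

*(i) If $e=0$, deciding whether $\mathrm{OPT}=0$ is NP-hard.*

*(ii) If $e>0$ and there is no volume discount, no approximation scheme runs in time $2^{o(1/\varepsilon)}n^{O(1)}$ unless ETH fails.*

*(iii) If there is a volume discount, no efficient approximation scheme exists unless FPT = W[1]. No scheme runs in time $\varphi(\varepsilon)n^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}$ unless ETH fails.*

**Proof.** If no pair $i,j$ satisfies (a) or (b), then $g(i+j)=\min\{R,g(i)+g(j)\}$ for all $i,j\ge1$. By induction, the contract is then capped linear. Hence some pair satisfies (a) or (b).

*Case (b).* We reduce from 3-coloring a graph $H$ with $m$ edges and no isolated vertices. Each vertex becomes a stage with three branches, one per color. Each edge becomes a zone with three boundaries, one per color, assigned to the stages of its endpoints. Every branch names its own color. Good routes are exactly the proper colorings, which proves NP-hardness.

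Here $n=O(m)$, and under ETH, 3-coloring has no $2^{o(m)}$ algorithm (Impagliazzo et al., 2001). A contract as in (ii) falls in this case with $\beta>0$. Taking $\varepsilon=\Theta(1/m)$ proves (ii).

For (i), let $h\ge2$ be least with $g(h)>0$. The pair $(h-1,1)$ satisfies (b) with $\beta=0$.

*Case (a).* We reduce from Partitioned Subgraph Isomorphism. The input is a pattern graph $H$ without isolated vertices, and a host graph whose $N$ vertices are partitioned into classes $X_u$, $u\in V(H)$. The task is to choose $x_u\in X_u$ so that $x_ux_v$ is a host edge for every $uv\in E(H)$.

This problem contains Multicolored Clique, so it is NP-hard, and W[1]-hard with parameter $\ell=|E(H)|$. Under ETH it cannot be solved in time $\varphi(H)N^{o(\ell/\log\ell)}$ (Marx, 2010).

Create a stage for each $u\in V(H)$, with one branch for each vertex of $X_u$. Create a stage for each $uv\in E(H)$, with one branch for each host edge between $X_u$ and $X_v$. If some stage is empty, the answer is no.

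For each incidence $(u,uv)$, create a zone whose boundaries are indexed by $X_u$, and assign it to the stages of $u$ and $uv$. A vertex branch names its own vertex. An edge branch names its endpoint in $X_u$.

Good routes correspond exactly to solutions. We have $m=2\ell$ and $n=N^{O(1)}$. Also $\beta>0$, since (a) and monotonicity give $\beta<2\beta$. The reduction proves NP-hardness, and taking $\varepsilon=\Theta(1/\ell)$ proves (iii). □

### 4.2. Running time versus accuracy for two-tier contracts

We now show that the exponent in Theorem 2 has the correct leading constant.

**Theorem 5.** *Fix a two-tier contract and a ratio $\alpha>1$, and let*

$$k=\left\lceil\frac{R-e}{(\alpha-1)e}\right\rceil-1.$$

*Ratio $\alpha$ is achievable in time $O(n^{k+3}\log n)$. If $k\ge3$ and SETH holds, it is not achievable in time $O(n^{k-\delta})$ for any $\delta>0$.*

**Proof.** The choice of $k$ gives $\alpha_k\le\alpha$, so the upper bound follows from Theorem 2. It also gives

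$$\alpha ke<(k-1)e+R. \tag{4}$$

Put $r=\lceil k-1+R/e\rceil$. Take a CNF formula with $\nu\ge r$ variables and $\mu$ clauses. Split the variables into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $X_j$ be the set of assignments to group $j$, and let $X$ be the disjoint union of these sets. An element of $X$ *satisfies* a clause if it makes one of its literals true.

*Step 1: a hitting-set instance with a gap.* For each set $D$ of $r$ variables, and each map $\psi$ from the assignments of $D$ to the clauses, define

$$S(D,\psi)=\{x\in X:\ \text{for some assignment } w\text{ of }D,\ x\text{ is consistent with }w\text{ and satisfies }\psi(w)\}.$$

Let $\mathcal S$ consist of these sets together with $X_1,\dots,X_k$. Then $|\mathcal S|\le k+\nu^r\mu^{2^r}$, which is polynomial because $r$ is fixed.

Suppose that $(x_1,\dots,x_k)$ satisfies the formula. Given $D$ and $\psi$, let $w$ be its restriction to $D$. Every $x_j$ is consistent with $w$, and some $x_j$ satisfies $\psi(w)$. So $\{x_1,\dots,x_k\}$ meets every member of $\mathcal S$.

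Suppose instead that the formula is unsatisfiable, and let $Y\subseteq X$ have at most $r$ elements. Any $y\ge1$ distinct binary strings can be told apart using at most $y-1$ coordinates. Hence some set $D$ of $r$ variables distinguishes the members of $Y\cap X_j$ from one another, for every $j$.

For each assignment $w$ of $D$, at most one member of each $Y\cap X_j$ is consistent with $w$. These members extend to a full assignment, which violates some clause. Choose that clause as $\psi(w)$. Then $Y$ misses $S(D,\psi)$. Every set that meets all members of $\mathcal S$ therefore has more than $r$ elements.

*Step 2: the network.* If a member of $\mathcal S$ is empty, the formula is unsatisfiable and we stop. Otherwise, index the boundaries by $X$ so that each $X_j$ is an interval. For every $S\in\mathcal S$, create a stage whose branches are single $x$-links, one for each $x\in S$.

A fixed route selects a set $Y$ of boundaries that meets every member of $\mathcal S$, and it costs $e|Y|$. If the formula is satisfiable, then $\mathrm{OPT}\le ke$.

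If it is unsatisfiable, a fixed route costs more than $re\ge(k-1)e+R$. Now consider a finite-cost super-path that changes route. It pays at least $e$ in every interval $X_j$, because either the route changes there or the link used in stage $X_j$ is retuned there. In at least one interval it pays $R$ or more. Thus $\mathrm{OPT}\ge(k-1)e+R$.

*Step 3: the running time.* By (4), an algorithm with ratio $\alpha$ decides satisfiability. The instance has $n\le2^{\nu/k}(\nu\mu)^{O(1)}$, and its cost table has at most $n^2$ entries. An $O(n^{k-\delta})$ algorithm would therefore decide satisfiability in time

$$2^{\nu\max\{2,\,k-\delta\}/k}(\nu\mu)^{O(1)}.$$

For $k\ge3$ this contradicts SETH. □

## 5. Concluding remarks

For the contracts considered here, the difficulty of pricing is determined by how simultaneous retunings are billed. Adding their charges up to a cap gives a polynomial problem. Every other rule is NP-hard. When $g(1)>0$, a volume discount is the only obstacle to an efficient approximation scheme.

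The lower bounds need routes with many links. They do not apply to the single-satellite routes in the experiments of Gamvros and Raghavan, where all paths can be listed. We have not treated contracts that vary over time, and we have not tested the algorithms computationally.

Two quantitative gaps remain: the additive 3 in the exponent of Theorem 5, and the logarithm in Theorem 4(iii), which is inherited from Marx's bound.

## Appendix. General rerouting penalties

So far every change of route has cost $R$. One might instead charge according to the size of the change. Consider a simple directed graph with one transponder per link. Let the penalty between consecutive paths $q$ and $q'$ be $f(|q\triangle q'|)$, where $\triangle$ is the symmetric difference of their arc sets. Here $f$ is a fixed nondecreasing rational function with $f(0)=0$.

Distinct $o$–$d$ paths differ in at least three arcs. If $f$ is constant on $\{3,4,\dots\}$, the penalty is therefore flat and pricing is polynomial. Unless P = NP, there is no other polynomial case.

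**Theorem 6.** *If $f(h)<f(h+1)$ for some $h\ge3$, then pricing is NP-hard, and it has no efficient approximation scheme unless FPT = W[1]. This holds on simple acyclic graphs with costs in $\{0,\infty\}$.*

**Proof.** Consider an $\ell\times\ell$ grid of cells. Each cell has a finite set of values, and each pair of horizontally or vertically adjacent cells has a list of compatible value pairs. The task is to choose compatible values for all cells. This problem contains Grid Tiling, so it is NP-hard, and W[1]-hard with parameter $\ell$ (Cygan et al., 2015, Chapter 14).

We sweep the grid with lists of cells, one list per period. The first list is $o,(1,1),\dots,(1,\ell),d$. For each row $r=1,\dots,\ell-1$, and within it each column $c=1,\dots,\ell$, perform two steps:

1. Insert $(r+1,c)$ immediately before $(r,c)$.
2. Delete $(r,c)$.

Each step produces the next list, so there are $m=2\ell(\ell-1)$ boundaries. Every cell appears in an interval of periods, and any two adjacent cells are consecutive in some list.

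Create a node for each value of each cell, treating $o$ and $d$ as having one value each. For two entries that are consecutive in some list, connect each value of the first to each value of the second. If the entries are adjacent cells, omit the incompatible pairs. A connection between vertically adjacent cells is a private path of $h-2$ arcs. Every other connection is a single arc. Ordering the cells by increasing column, and then by decreasing row, shows that the graph is acyclic.

In each period, only the connections between consecutive entries of that period's list are available, at cost zero. An available path thus selects a value for every listed cell, and it respects compatibility between consecutive adjacent cells.

An insertion or deletion involves three connections, of lengths $1$, $1$ and $h-2$, each available on only one side of the boundary. It therefore forces $h$ arcs to change. Every cell present in both lists has a neighbor that is consecutive with it in both. Changing the value of such a cell changes at least one further arc.

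A boundary consequently costs $f(h)$ if all common cells keep their values, and at least $f(h+1)$ otherwise. The optimum is $mf(h)$ if the grid has a solution, and at least $mf(h)+f(h+1)-f(h)$ if it does not. A ratio $1+\varepsilon$, with $\varepsilon$ depending only on $\ell$ and $f$, distinguishes the two cases. □
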